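\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\hpi}{\hat{\pi}}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\mcX}{\mathcal{X}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Avg}{Avg}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Sparse Priors and the Trade-off between Learning and Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A generative model can be judged by the distribution it has learned, or by the law of a point it generates when the randomness of the training set is included. Under the $k$-sparse priors of Goyal and P\'oczos, the first error is roughly $n^{-1/2}$ given $n$ samples. We ask how small the second error can be, and at what cost to the first. For every prior that is $k$-sparse in the Hellinger distance, we construct an estimator with learning risk at most $\ell$ and sampling risk $O(n^{-1/2}(n\ell^2)^{-1/k})$, without assumptions on smoothness or likelihood ratios. For every $k>0$, we exhibit one prior on which this is optimal up to constants, for all $\ell$ from order $n^{-1/2}$ to any fixed negative power of $n$. Thus a consistent estimator can sample polynomially more accurately than any estimator can learn, while a rate-optimal learner gains nothing. As a consequence, averaging $M\le\sqrt n$ independently trained models reduces the error by $M^{-1/(k+2)}$, and this exponent is optimal.
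\end{abstract}

\section{Introduction}
\citet{gp26} introduced the sparse dimension of a prior to explain why distributions can be learned faster than minimax theory predicts. For a prior that is $k$-sparse in total variation (TV) and has bounded likelihood ratios, they bound the Bayes risk by $O(\sqrt{k\log n/n})$, and they give a lower bound of $\Omega(\sqrt{k/n})$. They also show that learning to sample is equivalent to learning the distribution. In that equivalence, a sampler is scored by its output law \emph{given the training set}.

A second score is standard in sample amplification and private sampling \citep{axelrod20,rsss21}. Train a model $\hpi_n$ on $n$ samples from $\pi$, draw one point from it, and show that point to someone who knows $\pi$ but has not seen the training set. The point has law $\E[\hpi_n\mid\pi]$. The observer's advantage in telling it from a real point is the TV distance between this law and $\pi$. We call its average over the prior the \emph{sampling risk}.

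The sampling risk is at most the learning risk. It is zero for a model that copies a random training point, although that model may have learned nothing. This suggests our question:
\begin{quote}
\emph{Under a sparse prior, how much better can a model sample than it learns, and can one model be optimal at both?}
\end{quote}
In familiar parametric families there is no conflict, since a rate-optimal learner can have sampling risk zero. This includes the family behind the $\Omega(\sqrt{k/n})$ lower bound (Example \ref{ex:param}). We show that sparse priors in general behave differently. Among estimators with learning risk at most $\ell$, the best sampling risk that Hellinger $k$-sparsity guarantees is
\begin{equation}\label{eq:main}
\Theta\!\left(n^{-1/2}\,(n\ell^2)^{-1/k}\right),\qquad Cn^{-1/2}\le \ell\le n^{-\eta},
\end{equation}
for any fixed $\eta\in(0,1/2)$. The sparse dimension affects only the constant in the learning rate, but it determines the exponent in \eqref{eq:main}.

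\subsection{Summary of Key Contributions}
\begin{enumerate}
\item \textbf{Lists under a sparse prior:} Theorem \ref{thm:list} shows that $n$ samples suffice to name $D$ distributions, one of which is within $O(n^{-1/2}D^{-1/k})$ of the target on average. It needs no covering bound on the support of the prior.
\item \textbf{Lower bounds:} Theorem \ref{thm:lb} proves the lower bound in \eqref{eq:main} for an explicit prior that does not depend on $n$ or $\ell$. This prior is $k$-sparse in both TV and Hellinger distance and has bounded likelihood ratios. The exponent is unchanged if the learning risk is measured in TV.
\item \textbf{Upper bounds:} Theorem \ref{thm:ub} attains \eqref{eq:main} for every Hellinger $k$-sparse prior. In particular, a consistent estimator can have sampling risk $n^{-1/2-1/k}$ up to logarithmic terms. Sampling risk $\alpha$ then takes about $\alpha^{-2k/(k+2)}$ samples, whereas learning risk $\alpha$ takes $\alpha^{-2}$.
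\item \textbf{Averaging models:} Corollary \ref{cor:avg} determines, up to a factor $n^{o(1)}$, how much can be gained by averaging models trained on disjoint data.
\end{enumerate}

\subsection{Related Work}
\textbf{Learning and Sampling.} The equivalence in \citet{gp26} is a Bayesian version of a result of \citet{singh18}. Both condition on the training set, so neither conflicts with our results. \citet{axelrod20} and \citet{rsss21} use the unconditional law. The latter note that an unbiased estimate gives an exact sampler, and that a clipping step which rarely acts adds little error. We use both observations. These papers and \citet{ghazi23} treat discrete, product and Gaussian families, where unbiased estimators are explicit. For a model described only by its metric dimension, the best earlier guarantee we know for a consistent estimator comes from learning and then sampling, which gives $n^{-1/2}$ \citep{lecam73,birge83}.

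\textbf{Bias and Variance.} The sampling risk is the bias of an estimator constrained to be a probability distribution. Bias--variance trade-offs were established by \citet{low95} for linear functionals, and by \citet{dsh23} for several nonparametric and high-dimensional models. The latter show that many orthogonal alternatives force a nearly unbiased estimator to have large variance. Our lower bound rests on the same principle. In our setting, however, sparsity forbids placing many orthogonal alternatives around one center, and a Hellinger or TV risk bound does not directly control the variance.

\textbf{Techniques for the Upper Bound.} Our pilot estimator uses prior-mass arguments of the kind found in \citet{ggv00}, together with the greedy covering in Theorem 3.2 of \citet{gp26}. We correct the pilot by a linear projection. To keep the correction bounded, we use a variant of the change of density of \citet{lewis78}. Its defining equation is also that of a Huber-type estimator of scatter \citep{maronna76}.

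\section{Problem Statement and Notation}\label{sec:ps}
Let $\mcX$ be a standard Borel space. For a signed measure $\mu$, write $\mu f=\int f\dd\mu$, and let $\|\mu\|_1$ be its total variation norm. For distributions $\mu,\nu$, let $\|f\|_\mu=(\mu f^2)^{1/2}$ and
\[
\rho_{TV}(\mu,\nu)=\tfrac12\|\mu-\nu\|_1,\qquad \rho_H(\mu,\nu)^2=\int(\sqrt{\mathrm d\mu}-\sqrt{\mathrm d\nu})^2 .
\]
Then $\rho_{TV}\le\rho_H\le\sqrt2$. A prior $\mcP$ is a Borel probability measure on a $\rho_H$-separable set $\D$ of distributions. The closed Hellinger ball in $\D$ is denoted $B(\pi,r)$.

We draw $\pi$ from a known prior $\mcP$ and observe $\bX=(X_1,\dots,X_n)\sim\pi^{\otimes n}$. An estimator, possibly randomized, returns a distribution $\hpi_n$ on $\mcX$, which need not belong to $\D$.

\begin{definition}[Learning and sampling risks]
Let $\bar\pi_n=\E[\hpi_n\mid\pi]$. With expectations over $\pi$, the data and any randomization, define
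\[
L=\big(\E\,\rho_H(\hpi_n,\pi)^2\big)^{1/2},\qquad L_{TV}=\E\,\rho_{TV}(\hpi_n,\pi),\qquad S=\E\,\rho_{TV}(\bar\pi_n,\pi).
\]
We call $L$ the learning risk and $S$ the sampling risk.
\end{definition}

By convexity, $S\le L_{TV}\le L$. A bound on $L$ limits copying: if $\pi$ has no atoms, a generated point equals a training point with probability at most $L^2$.

We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations that hold up to constant factors. These constants, and the meaning of ``large $n$'', depend only on the sparsity parameters and on fixed exponents such as $\eta,\zeta,\xi,q$.

\section{Sparse Dimension and Lists}\label{sec:sparse}
\begin{definition}[Sparse prior \citep{gp26}]
Let $k>0$ and $c\ge1$. A prior $\mcP$ is $k$-sparse with constant $c$ in a metric $\rho$ if every Borel set $A\subseteq\D$ has, for every $\epsilon\in(0,1]$, a Borel subset $A'$ with $\mcP(A')\ge\epsilon\mcP(A)$ and $\diam(A')\le c\epsilon^{1/k}\diam(A)$.
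\end{definition}

Unless stated otherwise, $\rho=\rho_H$. We use the definition in the following form. If $\diam(A)\le R$ and $0<r\le R$, then
\begin{equation}\label{eq:dense}
\text{some }A'\subseteq A\text{ has }\diam(A')\le r\text{ and }\mcP(A')\ge (r/(cR))^k\,\mcP(A).
\end{equation}
A sparse prior need not be a doubling measure. The next lemma shows that it behaves like one at most points.

\begin{lemma}\label{lem:ratio}
If $\mcP$ is $k$-sparse with constant $c$, then for all $0<r\le R$ and $\lambda>0$,
\[
\mcP\big\{\pi:\mcP(B(\pi,R))>\lambda\,\mcP(B(\pi,r))\big\}\le 4(3cR/r)^{2k}/\lambda .
\]
\end{lemma}
\begin{proof}
Let $K=(3cR/r)^k$ and $U_1=\D$. Let $s_i$ be the supremum of the masses of Borel subsets of $U_i$ with diameter at most $r$. Choose such a subset $A_i$ with $\mcP(A_i)\ge s_i/2$, and put $U_{i+1}=U_i\setminus A_i$. Then $\sum_i s_i\le2$. Applying \eqref{eq:dense} to $U_i$ shows that $\mcP(U_i)\to0$. It also shows that every Borel subset of $U_i$ with diameter at most $3R$ has mass at most $Ks_i$.

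Suppose $\pi\in A_j$ belongs to the set in the statement. Let $i$ be the first index for which $A_i$ meets $B(\pi,R)$. Then $B(\pi,R)\subseteq U_i$ and $A_j\subseteq B(\pi,r)$, so $Ks_i>\lambda s_j/2$. Let $j(i)$ be the first index with $s_{j(i)}<2Ks_i/\lambda$. Then $\pi$ lies in
\[
F_i=\{\mu\in U_{j(i)}:\rho_H(\mu,A_i)\le R\}.
\]
This set has diameter at most $3R$, so $\mcP(F_i)\le Ks_{j(i)}\le 2K^2s_i/\lambda$. Summing over $i$ proves the lemma.
\end{proof}

The following theorem is the only consequence of sparsity that our estimator needs. It is proved in Appendix \ref{app:list}.

\begin{theorem}\label{thm:list}
Let $\mcP$ be $k$-sparse with constant $c$. For every $n$, there is a randomized estimator $\nu$ taking countably many values in $\D$, and for each value $\nu$ and integer $D\ge0$ there is a list $N_D(\nu)\subseteq\D$ consisting of $\nu$ and at most $D$ other points, such that for some $C=C(k,c)$:
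\begin{enumerate}
\item[(a)] $\Pr\big(\rho_H(\pi,\nu)>C\sqrt{x/n}\big)\le Ce^{-x}$ for every integer $x\ge1$;
\item[(b)] $\E\min_{\mu\in N_D(\nu)}\rho_H(\pi,\mu)\le Cn^{-1/2}(1+D)^{-1/k}$.
\end{enumerate}
\end{theorem}

\subsection{Example Computations}
\begin{example}[Families without a trade-off]\label{ex:param}
For distributions on $k$ points, the empirical distribution has $S=0$ and $L\le\sqrt{k/n}$. For the family $\mathcal N(\theta,I_k)$ and $n\ge2$, the estimator $\mathcal N(\bar X,(1-1/n)I_k)$ has $S=0$ and $L=O(\sqrt{k/n})$.
\end{example}

In the next example, each refinement of the prior perturbs the density in a new direction.

\begin{example}[A prior on Riesz products]\label{ex:riesz}
Fix $k>0$. Let $h_i=\gamma2^{-i/k}$ for $i\ge1$, with $\gamma$ chosen so that $\sum_ih_i=1/2$. Split the binary digits of $x\in[0,1]$ into consecutive blocks, where block $i$ consists of $i$ digits $x_{i,1},\dots,x_{i,i}$. For $\omega\in\{\pm1\}^{\mathbb N}$, define
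\[
\chi_i^\omega(x)=\omega_i\,(-1)^{x_{i,i}}\prod_{s<i}\omega_s^{\,x_{i,s}},\qquad
1+u_i^\omega(x)=\prod_{l\ge i}\big(1+h_l\chi_l^\omega(x)\big).
\]
The function $\chi_i^\omega$ depends only on block $i$, takes values $\pm1$, and has Lebesgue mean zero. Hence
\begin{equation}\label{eq:u}
\int_0^1 u_i^\omega\dd x=0,\qquad |u_i^\omega|\lesssim h_i,\qquad \tfrac12\le1+u_i^\omega\le2 .
\end{equation}
If $\omega$ and $\omega'$ differ before index $i$, then $\chi_l^\omega\chi_l^{\omega'}$ has mean zero for every $l\ge i$. Independence of the blocks then gives
\begin{equation}\label{eq:orth}
\int_0^1u_i^\omega u_i^{\omega'}\dd x=0 .
\end{equation}

Let $\pi_\omega$ have density $1+u_1^\omega$, and let $\mcP_k$ be the law of $\pi_\omega$ for independent uniform signs. All likelihood ratios are at most $4$. If $\omega$ and $\omega'$ first differ at index $i$, then
\[
h_i\le\rho_{TV}(\pi_\omega,\pi_{\omega'})\le\rho_H(\pi_\omega,\pi_{\omega'})\lesssim h_i .
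\]
The lower bound follows from the marginals on block $i$, and the upper bound from \eqref{eq:u}.

To check sparsity, take a set $A$ with at least two points, and let $i$ be the first index at which its members disagree. Then $\diam(A)\ge h_i$. Split $A$ according to $\omega_i,\dots,\omega_{i+m-1}$, where $m=\lfloor\log_2(1/\epsilon)\rfloor$. The heaviest part has mass at least $\epsilon\mcP_k(A)$ and diameter $\lesssim h_{i+m}\lesssim\epsilon^{1/k}h_i$. Thus $\mcP_k$ is $k$-sparse in both metrics, with a constant depending only on $k$.
\end{example}

\section{Lower Bounds on the Sampling Risk}\label{sec:lb}
\begin{theorem}\label{thm:lb}
Fix $k>0$, $\eta\in(0,1/2)$ and $\zeta>0$. Under the prior $\mcP_k$, for large $n$ and all $n^{-1/2}\le\ell\le n^{-\eta}$, every estimator satisfies:
\begin{enumerate}
\item[(a)] if $L\le\ell$, then $S\gtrsim n^{-1/2}(n\ell^2)^{-1/k}$;
\item[(b)] if $L_{TV}\le\ell$, then $S\gtrsim n^{-1/2-\zeta}(n\ell^2)^{-1/k}$.
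\end{enumerate}
\end{theorem}
\begin{proof}[Proof Sketch]
Reveal every sign $\omega_i$ with $h_i>n^{-1/2}$, and descend $\log_2D$ further levels. At that level the density has a perturbation of size $h\asymp n^{-1/2}D^{-1/k}$, in one of $D$ orthogonal directions. An estimator with $S\ll h$ must reproduce this perturbation on average. It cannot tell which direction is present, so it must respond to all of them, which costs learning risk of order $\sqrt{D/n}$. We take $D$ to be a large multiple of $n\ell^2$. The full proof is in Appendix \ref{app:lb}.
\end{proof}

Taking $\ell=n^{-1/2}$ and using $S\le L$ shows that every estimator has $L\gtrsim n^{-1/2}$ under $\mcP_k$. Part (a) also shows that every estimator attaining this rate has $S\asymp n^{-1/2}$.

\section{Upper Bounds on the Sampling Risk}\label{sec:ub}
\begin{theorem}\label{thm:ub}
Let $\mcP$ be $k$-sparse with constant $c$ in the Hellinger distance. There is $C=C(k,c)$ such that, for large $n$ and all $Cn^{-1/2}\le\ell\le(\log n)^{-1/2-1/k}$, some estimator satisfies
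\[
L\le\ell\qquad\text{and}\qquad S\le Cn^{-1/2}(n\ell^2)^{-1/k}.
\]
\end{theorem}
\begin{proof}[Proof Sketch]
Half of the data gives the pilot $\nu$ and a list of size $D\asymp n\ell^2$. We do not try to select the best member of the list. Instead, we use the remaining data to add a linear correction to $\nu$ that is unbiased for all members at once. Its noise is of order $\sqrt{D/n}$, and its bias is controlled by the distance from $\pi$ to the list.

The corrected measure must also be a distribution. A change of density makes the correction small, with high probability at each point, outside a set of small mass. On that set we use the empirical measure. Using two lists of different sizes avoids a logarithmic loss in its mass. The full proof is in Appendix \ref{app:ub}.
\end{proof}

Theorems \ref{thm:lb} and \ref{thm:ub} prove \eqref{eq:main} for each fixed $k$ and each fixed $c$ at least as large as the constant of $\mcP_k$.

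The sampling risk also limits what can be gained by combining models. Run one estimator independently on $M$ datasets, each consisting of $n$ samples from the same $\pi$. Let $R_M$ be the expected TV distance between $\pi$ and the uniform mixture of the $M$ outputs.

\begin{corollary}\label{cor:avg}
Let $n$ be large and $1\le M\le\sqrt n$. For every Hellinger $k$-sparse prior, some estimator has $R_M\lesssim n^{-1/2}M^{-1/(k+2)}$. Under $\mcP_k$, every estimator has $R_M\gtrsim n^{-1/2-\zeta}M^{-1/(k+2)}$, for any fixed $\zeta>0$.
\end{corollary}
\begin{proof}
Put $r=n^{-1/2}M^{-1/(k+2)}$ and $\ell=C'\sqrt M\,r$, where $C'$ is a large constant. Then $n^{-1/2}(n\ell^2)^{-1/k}\asymp r$, $\ell^2\lesssim r$ and $\ell\le n^{-1/5}$.

For the upper bound, use Theorem \ref{thm:ub}. Write the part of $\hpi_n$ that is absolutely continuous with respect to $\pi$ as $(1+f)^2\pi$, with $f\ge-1$. Then $\hpi_n-\pi=2f\pi+\sigma$, where $\|f\|_\pi\le\rho_H(\hpi_n,\pi)$ and $\sigma$ is a nonnegative measure of mass $\rho_H(\hpi_n,\pi)^2$. Averaging divides the conditional variance of $f$ by $M$. Therefore $R_M\le S+\ell/\sqrt M+\ell^2\lesssim r$.

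For the lower bound, convexity gives $S\le R_M$. For i.i.d.\ centered variables $Y_i$, the Marcinkiewicz--Zygmund and Cauchy--Schwarz inequalities give
\[
\E\Big|\sum_{i\le M}Y_i\Big|\gtrsim\E\Big(\sum_{i\le M}Y_i^2\Big)^{1/2}\ge\sqrt M\,\E|Y_1|.
\]
Apply this, given $\pi$, to the mass that $\hpi_n-\bar\pi_n$ assigns to each cell of a dyadic partition. Summing over cells and refining the partition gives $\E\|\hpi_n-\bar\pi_n\|_1\lesssim\sqrt M(R_M+S)$. Hence $L_{TV}\lesssim\sqrt M R_M$. Either $R_M\ge r$, or $L_{TV}\le\ell$ and Theorem \ref{thm:lb}(b) gives $R_M\ge S\gtrsim n^{-\zeta}r$.
\end{proof}

Pooling the datasets would give error $O((nM)^{-1/2})$ by Theorem \ref{thm:list}(a). In smooth parametric problems, averaging matches the pooled rate in this range of $M$ \citep{zdw13}. Under $\mcP_k$, it loses a polynomial factor whenever $M$ is a power of $n$.

\section{Discussion and Future Work}
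Under a sparse prior, learning and unconditional sampling have different optimal rates, and they can require different estimators. We have determined the trade-off between them up to constant factors. The exponent $1/k$ appears because a set of metric dimension $k$ can contain $D$ linearly independent directions at relative scale $D^{-1/k}$.

Our lower bounds cover TV-sparse priors, but our upper bound needs Hellinger sparsity. The two assumptions agree when the metrics are comparable on the support. We do not know the trade-off for general TV-sparse priors. We have also not optimized the dependence of the constants on $k$ and $c$, or considered computation. Finally, our estimator copies a training point with probability $O(\ell^2)$, and it would be interesting to determine the trade-off under differential privacy.

\begin{thebibliography}{99}\small
\bibitem[Axelrod et~al.(2020)]{axelrod20} B.~Axelrod, S.~Garg, V.~Sharan and G.~Valiant. Sample amplification: Increasing dataset size even when learning is impossible. \emph{ICML}, 2020.
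\bibitem[Birg\'e(1983)]{birge83} L.~Birg\'e. Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete}, 65, 1983.
\bibitem[Burkholder(1973)]{burk73} D.~L. Burkholder. Distribution function inequalities for martingales. \emph{Ann. Probab.}, 1, 1973.
\bibitem[Derumigny and Schmidt-Hieber(2023)]{dsh23} A.~Derumigny and J.~Schmidt-Hieber. On lower bounds for the bias-variance trade-off. \emph{Ann. Statist.}, 51, 2023.
\bibitem[Ghazi et~al.(2023)]{ghazi23} B.~Ghazi, X.~Hu, R.~Kumar and P.~Manurangsi. On differentially private sampling from Gaussian and product distributions. arXiv:2306.12549, 2023.
\bibitem[Ghosal et~al.(2000)]{ggv00} S.~Ghosal, J.~K. Ghosh and A.~W. van der Vaart. Convergence rates of posterior distributions. \emph{Ann. Statist.}, 28, 2000.
\bibitem[Goyal and P\'oczos(2026)]{gp26} S.~Goyal and B.~P\'oczos. Sparse priors for efficient distribution learning. arXiv:2609.20883, 2026.
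\bibitem[Le~Cam(1973)]{lecam73} L.~Le~Cam. Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.}, 1, 1973.
\bibitem[Lewis(1978)]{lewis78} D.~R. Lewis. Finite dimensional subspaces of $L_p$. \emph{Studia Math.}, 63, 1978.
\bibitem[Low(1995)]{low95} M.~G. Low. Bias-variance tradeoffs in functional estimation problems. \emph{Ann. Statist.}, 23, 1995.
\bibitem[Maronna(1976)]{maronna76} R.~A. Maronna. Robust M-estimators of multivariate location and scatter. \emph{Ann. Statist.}, 4, 1976.
\bibitem[Raskhodnikova et~al.(2021)]{rsss21} S.~Raskhodnikova, S.~Sivakumar, A.~Smith and M.~Swanberg. Differentially private sampling from distributions. \emph{NeurIPS}, 2021.
\bibitem[Singh et~al.(2018)]{singh18} S.~Singh, A.~Uppal, B.~Li, C.-L. Li, M.~Zaheer and B.~P\'oczos. Nonparametric density estimation under adversarial losses. \emph{NeurIPS}, 2018.
\bibitem[Zhang et~al.(2013)]{zdw13} Y.~Zhang, J.~C. Duchi and M.~J. Wainwright. Communication-efficient algorithms for statistical optimization. \emph{J. Mach. Learn. Res.}, 14, 2013.
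\end{thebibliography}

\appendix
\section{Proofs of the Lower Bounds}\label{app:lb}
\subsection{Background on Martingales}
\begin{lemma}[Burkholder--Rosenthal inequality \citep{burk73}]\label{lem:br}
For $q\ge2$ there is $C_q$ such that every martingale $(G_t,\mcF_t)$ with $G_0=0$ and increments $\Delta_t$ satisfies
\[
\E|G_n|^q\le C_q\bigg[\E\Big(\sum_{t\le n}\E[\Delta_t^2\mid\mcF_{t-1}]\Big)^{q/2}+\sum_{t\le n}\E|\Delta_t|^q\bigg].
\]
\end{lemma}

\subsection{The Posterior Mean of a Fine Perturbation}
We use the notation of Example \ref{ex:riesz}. For large $n$, choose $a$ with $h_{a+1}\le n^{-1/2}<h_a$. Let $D=2^m\le n$, with $m\ge0$ an integer, and set
\[
j=a+m+1,\qquad h=h_j\asymp n^{-1/2}D^{-1/k},\qquad \delta=h\sqrt{n/D}.
\]
Regard $\chi_j^\omega$ as a function of block $j$. For $y\in\{0,1\}^j$, let
\[
g(y)=\E[\chi_j^\omega(y)\mid\bX,\omega_1,\dots,\omega_a].
\]

\begin{lemma}\label{lem:post}
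For every fixed $q\ge2$, we have $\E|g(y)|^q\lesssim\delta^q$, uniformly in $y$ and $D$.
\end{lemma}
\begin{proof}
Condition on $\omega_1,\dots,\omega_a$, and write $\Avg_\omega$ for the average over the other signs. Let $\E_0$ refer to samples whose first $a$ blocks have their true law and whose remaining blocks are independent and uniform. For $0\le t\le n$, define
\[
\Gamma_\omega^{(t)}=\prod_{s=1}^n\prod_{a<i<j}\big(1+h_i\chi_i^\omega(X_s)\big)\cdot\prod_{s=1}^t\big(1+u_j^\omega(X_s)\big).
\]
Then $\Gamma_\omega^{(n)}$ is the likelihood ratio of the data under $\pi_\omega$. Under $\E_0$, each sample contributes to $\Gamma_\omega^{(t)}$ an independent factor $1+u\in[1/2,2]$, with $\E_0u=0$ and $|u|\lesssim n^{-1/2}$. Taylor's theorem therefore gives, for every fixed real $\beta$,
\begin{equation}\label{eq:lr}
\E_0(\Gamma_\omega^{(t)})^\beta\le(1+C_\beta/n)^n\lesssim1 .
\end{equation}

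Let $\mcF_t$ be generated by $X_1,\dots,X_t$ and the first $j-1$ blocks of all the samples. Under $\E_0$, the process
\[
G_t=\Avg_\omega\chi_j^\omega(y)\Gamma_\omega^{(t)}
\]
is a martingale. We have $G_0=0$, because $\chi_j^\omega(y)$ is odd in $\omega_j$ and $\Gamma_\omega^{(0)}$ does not involve $\omega_j$.

Group the sign sequences by $b=(\omega_{a+1},\dots,\omega_{j-1})$, which takes $D$ values. The increments are
\[
\Delta_t=\frac1D\sum_bU_b(X_t),\qquad U_b=\Avg_{\omega\mid b}\chi_j^\omega(y)\,\Gamma_\omega^{(t-1)}\,u_j^\omega .
\]
Given $\mcF_{t-1}$, the variables $U_b(X_t)$ are orthogonal by \eqref{eq:orth}. By \eqref{eq:u}, they satisfy $|U_b|\lesssim h\Avg_{\omega\mid b}\Gamma_\omega^{(t-1)}$. Writing $W_t^2=\Avg_\omega(\Gamma_\omega^{(t-1)})^2$, we obtain
\[
|\Delta_t|\lesssim hW_t,\qquad \E_0[\Delta_t^2\mid\mcF_{t-1}]\lesssim h^2W_t^2/D .
\]
Jensen's inequality and \eqref{eq:lr} give $\E_0W_t^q\lesssim1$, and hence $\E_0|\Delta_t|^q\lesssim h^q/D$. Since $D\le n$, Lemma \ref{lem:br} yields, for every fixed $q\ge2$,
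\[
\E_0|G_n|^q\lesssim(nh^2/D)^{q/2}+nh^q/D\lesssim\delta^q .
\]

The marginal likelihood ratio of the data is $\Gamma=\Avg_\omega\Gamma_\omega^{(n)}$, and $g(y)=G_n/\Gamma$. Thus
\[
\E|g(y)|^q=\E_0\big[|G_n|^q\Gamma^{1-q}\big]\le\big(\E_0|G_n|^{2q}\big)^{1/2}\big(\E_0\Gamma^{2-2q}\big)^{1/2}\lesssim\delta^q,
\]
where the negative moment is bounded by Jensen's inequality and \eqref{eq:lr}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lb}}
In this proof, norms and inner products on $\{0,1\}^j$ are taken under the uniform distribution. Let $\hat p$ be the density of the marginal of $\hpi_n$ on block $j$, and put $T=\E[\hpi_n\chi_j^\omega]$. Since $\pi_\omega\chi_j^\omega=h$ and $|\chi_j^\omega|=1$,
\begin{equation}\label{eq:ST}
2S\ge h-T .
\end{equation}
Conditioning on the data and the first $a$ signs, and using $\langle1,g\rangle=0$, gives $T=\E\langle\hat p-1,g\rangle$.

We have $2^j=(\gamma/h)^k\lesssim n^{1+k/2}$. Lemma \ref{lem:post} therefore gives $\E\|g\|_\infty^q\lesssim n^{1+k/2}\delta^q$. Suppose $0\le Y\le2$ and $\E Y\le z$, where $z\ge1/n$. For any fixed $\xi>0$, H\"older's inequality with a sufficiently large $q$ gives
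\begin{equation}\label{eq:holder}
\E\big[Y\|g\|_\infty\big]\lesssim z^{1-1/q}n^{(1+k/2)/q}\delta\le n^\xi z\delta .
\end{equation}

For (a), put $f=\sqrt{\hat p}-1$. Data processing and the triangle inequality give $\|f\|_2\le\rho_H(\hpi_n,\pi)+h$. As $h\le\ell$, we have $\E\|f\|_2^2\le4\ell^2$. Also $\|f\|_2^2\le2$. Using $\hat p-1=2f+f^2$, Lemma \ref{lem:post}, and \eqref{eq:holder} with $\xi=\eta$, we get
\[
T\le2\big(\E\|f\|_2^2\,\E\|g\|_2^2\big)^{1/2}+\E\big[\|f\|_2^2\|g\|_\infty\big]\lesssim\ell\delta+n^\eta\ell^2\delta\lesssim\ell\delta .
\]
For (b), we have $\E\|\hat p-1\|_1\le2\ell+h\le3\ell$, so \eqref{eq:holder} gives $T\lesssim n^\xi\ell\delta$.

In both cases $T\le Cn^\xi\ell h\sqrt{n/D}$, with $C\ge1$ independent of $D$. Here $\xi=0$ in (a), and we take $0<\xi<\min(\eta,k\zeta/2)$ in (b). Let $D$ be the least power of two that is at least $4C^2n^{1+2\xi}\ell^2$. For large $n$ this satisfies $D\le n$. Then $T\le h/2$, and \eqref{eq:ST} gives
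\[
S\ge h/4\gtrsim n^{-1/2-2\xi/k}(n\ell^2)^{-1/k}.
\]
This proves both parts. \qed

\section{Proofs of the Upper Bounds}
\subsection{Proof of Theorem \ref{thm:list}}\label{app:list}
Let $r=n^{-1/2}$. By separability, the laws $\pi^{\otimes n}$ have jointly measurable densities $p_\pi$ with respect to one measure. Let $\bar p=\int p_\pi\dd\mcP(\pi)$, and draw $\pi'$ from the posterior given $\bX$. Relative to $\mcP\otimes\mcP$ and the dominating measure, $(\pi,\pi',\bX)$ has density $p_\pi p_{\pi'}/\bar p$. In particular, $(\pi',\bX)$ has the same law as $(\pi,\bX)$.

Partition $\D$ into countably many Borel cells of diameter at most $r$, and fix a representative in each. Let $\nu$ be the representative of the cell containing $\pi'$.

\paragraph{1. Good pairs.} Fix an integer $x\ge1$. Let $a_x(\pi)=\mcP(B(\pi,e^{-x}r))$, which is positive almost surely. Let $\D_x$ consist of the $\pi$ for which $a_x(\pi)>0$ and
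\[
\mcP(B(\pi,tr))\le t^{2k+2}e^{(2k+1)x}a_x(\pi)\quad\text{for all integers }t\ge1 .
\]
Lemma \ref{lem:ratio} gives $\mcP(\D\setminus\D_x)\lesssim e^{-x}\sum_tt^{-2}\lesssim e^{-x}$. Call $(\pi,\bX)$ \emph{good} if $\pi\in\D_x$ and $\bar p(\bX)\ge a_x(\pi)p_\pi(\bX)/2$.

Let $\tilde p$ be the prior average of $p_\mu$ over $\mu\in B(\pi,e^{-x}r)$. Since $\rho_{TV}(\mu^{\otimes n},\pi^{\otimes n})\le\sqrt n\rho_H(\mu,\pi)$, the TV distance between $\tilde p$ and $p_\pi$ is at most $e^{-x}$. Hence $\Pr(\tilde p(\bX)<p_\pi(\bX)/2\mid\pi)\le2e^{-x}$. As $\bar p\ge a_x(\pi)\tilde p$, both $(\pi,\bX)$ and $(\pi',\bX)$ are good except with probability $\lesssim e^{-x}$.

\paragraph{2. The pilot.} When both pairs are good,
\[
\frac{p_\pi p_{\pi'}}{\bar p}\le\frac{2\sqrt{p_\pi p_{\pi'}}}{\sqrt{a_x(\pi)a_x(\pi')}}\le\sqrt{p_\pi p_{\pi'}}\left(\frac1{a_x(\pi)}+\frac1{a_x(\pi')}\right).
\]
The integral of $\sqrt{p_\pi p_{\pi'}}$ is at most $\exp(-n\rho_H(\pi,\pi')^2/2)$. Splitting into shells of width $r$ gives, for each integer $T\ge1$,
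\[
\Pr\big(\text{both are good},\ \rho_H(\pi,\pi')>Tr\big)\le2e^{(2k+1)x}\sum_{t\ge T}(t+1)^{2k+2}e^{-t^2/2}.
\]
This is $\lesssim e^{-x}$ for $T=T_x=\lceil C\sqrt x\rceil$, with $C$ large enough. Put $R_x=(T_x+1)r$. Then $\Pr(\rho_H(\pi,\nu)>R_x)\lesssim e^{-x}$, which proves (a). It also proves (b) for $D=0$.

\paragraph{3. The list.} Let $D\ge1$. For a value $\tau>0$ to be chosen, put
\[
\tau_x=\tau e^{x/2},\qquad \theta_x=\Big(\frac{\tau_x}{2cR_x}\Big)^k,\qquad \epsilon_x=\big(e^x(T_x+2)\big)^{-(2k+2)} .
\]
Start the list with $\nu$. For each $x$ with $\tau_x<R_x$, apply \eqref{eq:dense} repeatedly to $B(\nu,R_x)$. Each step removes a set of diameter at most $\tau_x$ that carries at least a fraction $\theta_x$ of the remaining mass. Add one point from each nonempty removed set to the list. After $\lceil\theta_x^{-1}\log(1/\epsilon_x)\rceil$ steps, the remainder $U_x(\nu)$ has mass at most $\epsilon_x\mcP(B(\nu,R_x))$. If $\tau_x\ge R_x$, set $U_x(\nu)=\emptyset$. In either case, every point of $B(\nu,R_x)\setminus U_x(\nu)$ is within $\tau_x$ of the list.

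The number of added points is
\[
\lesssim(r/\tau)^k\sum_{x\ge1}x^{1+k/2}e^{-kx/2}\lesssim(r/\tau)^k .
\]
We can therefore choose $\tau\asymp rD^{-1/k}$ so that it is at most $D$.

When $(\pi',\bX)$ is good, the joint density is at most $2p_\pi/a_x(\pi')$. Also $B(\nu,R_x)\subseteq B(\pi',(T_x+2)r)$. Since $\nu$ is a function of $\pi'$,
\[
\Pr\big((\pi',\bX)\text{ is good},\ \pi\in U_x(\nu)\big)\le2\int_{\D_x}\frac{\mcP(U_x(\nu))}{a_x(\pi')}\dd\mcP(\pi')\le2e^{-x}.
\]
Thus the distance from $\pi$ to the list exceeds $\tau e^{x/2}$ with probability $\lesssim e^{-x}$. Its expectation is $\lesssim\tau$, which proves (b). \qed

\subsection{A Change of Density}
For distributions $\mu,\mu'$ and a bounded function $f$, the triangle inequality in $L^2$ and the Cauchy--Schwarz inequality give, respectively,
\begin{align}
\|f\|_\mu&\le\|f\|_{\mu'}+\|f\|_\infty\,\rho_H(\mu,\mu'),\label{eq:h1}\\
\int|f|\dd|\mu-\mu'|&\le\rho_H(\mu,\mu')\big(\|f\|_\mu+\|f\|_{\mu'}\big).\label{eq:h2}
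\end{align}
The next lemma reconstructs a space of measures from bounded statistics, outside a small set. We write $|\cdot|$ for the Euclidean norm.

\begin{lemma}\label{lem:lewis}
Let $\nu$ be a distribution, $V$ a linear space of finite signed measures of dimension at most $D$, and $\Lambda>0$. There are a measurable map $\varphi:\mcX\to\R^D$ and a measurable set $A$ such that
\[
|\varphi|^2\le\Lambda\text{ everywhere},\qquad \nu(\varphi\varphi^\top)\preceq I,\qquad \nu(A)\le D/\Lambda,
\]
and every $v\in V$ agrees with $\langle v\varphi,\varphi(\cdot)\rangle\,\nu$ on $\mcX\setminus A$.
\end{lemma}
\begin{proof}
If $V=\{0\}$, take $\varphi=0$ and $A=\emptyset$. Otherwise we may assume that $V$ has a basis $v_1,\dots,v_D$, since $\varphi$ can be padded with zeros. Let $\mu=\nu+\sum_i|v_i|$. Choose densities $p\ge0$ of $\nu$ and $f=(f_1,\dots,f_D)$ of the basis, with $p+\sum_i|f_i|=1$ everywhere. For positive definite $Q$, define
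\[
F(Q)=\int\Psi_p(f^\top Qf)\dd\mu-\log\det Q,\qquad \Psi_p(s)=\int_0^s\frac{\mathrm dt}{\max(p,\sqrt{t/\Lambda})}.
\]
Direct integration gives $2\sqrt{\Lambda s}-\Lambda p\le\Psi_p(s)\le2\sqrt{\Lambda s}$. By linear independence, there is $\kappa>0$ with $\int\sqrt{f^\top Qf}\dd\mu\ge\kappa\|Q\|^{1/2}$ for all $Q$. Hence $F(Q)\to\infty$ when $\|Q\|\to\infty$, and also when $\det Q\to0$ with $Q$ bounded. So $F$ has a positive definite minimizer $Q$.

Put $w=\max(p,\sqrt{f^\top Qf/\Lambda})$, which is positive everywhere. We have $|f|^2/w\le|f|\sqrt{\Lambda/\lambda_{\min}(Q)}$, so we may differentiate under the integral. At the minimizer this gives
\[
\int\frac{ff^\top}{w}\dd\mu=Q^{-1}.
\]
Set $\varphi=Q^{1/2}f/w$ and $A=\{w>p\}$. Then $|\varphi|^2\le\Lambda$, with equality on $A$. Moreover $\nu(\varphi\varphi^\top)\preceq\int\varphi\varphi^\top w\dd\mu=I$, and taking traces gives $\Lambda\nu(A)\le D$. Finally, if $v=\langle b,f\rangle\mu$, then $v\varphi=Q^{-1/2}b$ and $\langle v\varphi,\varphi\rangle w=\langle b,f\rangle$. Since $w=p$ outside $A$, the last assertion follows.
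\end{proof}

\subsection{Proof of Theorem \ref{thm:ub}}\label{app:ub}
We use two independent samples of size $n$, which changes only the constants. For each integer $1\le D\le n(\log n)^{-1-2/k}$, we construct an estimator with
\begin{equation}\label{eq:goal}
L\lesssim\sqrt{D/n},\qquad S\lesssim n^{-1/2}D^{-1/k}.
\end{equation}
The theorem follows by taking $D=\lfloor\kappa n\ell^2\rfloor$ for a small constant $\kappa>0$.

\paragraph{1. The estimator.} For a large constant $b=b(k,c)$, set
\[
\Lambda=\frac{n}{b\log n},\qquad D_1=\Big\lfloor\frac{D}{b\log n}\Big\rfloor,\qquad D_2=D .
\]
Compute the pilot $\nu$ of Theorem \ref{thm:list} from the first sample. For $i=1,2$, apply Lemma \ref{lem:lewis} to the span of $\{\mu-\nu:\mu\in N_{D_i}(\nu)\}$, obtaining $\varphi_i$ and $A_i$. These choices are measurable in the data because $\nu$ takes countably many values. Partition $\mcX$ into
\[
E_0=A_1,\qquad E_1=A_2\setminus A_1,\qquad E_2=\mcX\setminus(A_1\cup A_2).
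\]
Then $\nu(E_0)\le D/n$, $\nu(E_1)\le D/\Lambda$, and $E_i\cap A_i=\emptyset$ for $i=1,2$.

Let $P_n$ be the empirical measure of the second sample, and let $[z]$ denote $z$ clipped to $[-1/4,1/4]$. Define
\[
Z_i(y)=\langle(P_n-\nu)\varphi_i,\varphi_i(y)\rangle,\qquad
\hat\mu=P_n|_{E_0}+\sum_{i=1}^2(1+[Z_i])\,\nu|_{E_i},
\]
and restore the total mass to one by setting
\[
\tilde\pi=\hat\mu+(1-\hat\mu(\mcX))\,\nu(\cdot\mid E_0^c).
\]
Output $\hpi=\tilde\pi$ if $P_n(E_0)\le1/4$, and $\hpi=\nu$ otherwise.

To check nonnegativity, let $a=\nu(E_0^c)$, which is at least $1/2$ for large $n$. If $P_n(E_0)\le1/4$, then $\hat\mu(\mcX)-1\le5a/4-3/4\le a/2$. The last step thus subtracts at most $\nu/2$ on $E_0^c$, where $\hat\mu\ge3\nu/4$. Hence $\hpi$ is a distribution.

\paragraph{2. Conditioning on an accurate pilot.} Let $H=\rho_H(\pi,\nu)$ and $\Omega=\{\sqrt\Lambda H\le1/32\}$. For $b$ large enough, Theorem \ref{thm:list}(a) gives
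\[
\E H^2\lesssim1/n,\qquad \Pr(\Omega^c)\lesssim n^{-1-1/k}.
\]
The contribution of $\Omega^c$ to $L^2$ and to $S$ is therefore within the bounds in \eqref{eq:goal}. Fix $(\pi,\nu)\in\Omega$, and let $\E'$ denote expectation over the second sample.

If $\rho_H(\mu,\nu)\le2H$ and $u$ is a unit vector, then \eqref{eq:h1} gives
\begin{equation}\label{eq:var}
\|\langle u,\varphi_i\rangle\|_\mu\le1+2\sqrt\Lambda H\le17/16 .
\end{equation}
For any two such distributions $\mu,\mu'$, it follows from \eqref{eq:h2} that
\begin{equation}\label{eq:lip}
|(\mu-\mu')\varphi_i|\le3\rho_H(\mu,\mu').
\end{equation}
Inequality \eqref{eq:h1} also gives $\pi|\varphi_i|^2\le(\sqrt D+1)^2$ and $\pi(E_0)\le(\sqrt{D/n}+H)^2$. The latter is at most $1/8$ for large $n$. By Hoeffding's inequality, the event $P_n(E_0)>1/4$ has probability at most $e^{-n/32}$.

\paragraph{3. The learning risk.} We have
\[
1-\hat\mu(\mcX)=\nu(E_0)-P_n(E_0)-\sum_{i=1}^2\int_{E_i}[Z_i]\dd\nu .
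\]
Using this identity and $(\sqrt{1+t}-1)^2\le t^2$ for $t\ge-1$, we obtain, for either output,
\[
\rho_H(\hpi,\nu)^2\lesssim P_n(E_0)+\nu(E_0)+\sum_{i=1}^2\nu Z_i^2 .
\]
By Lemma \ref{lem:lewis} and \eqref{eq:lip},
\[
\E'[\nu Z_i^2]\le\E'|(P_n-\nu)\varphi_i|^2\le9H^2+(\sqrt D+1)^2/n .
\]
Hence $\E'\rho_H(\hpi,\pi)^2\lesssim H^2+D/n$. Averaging over $(\pi,\nu)$ proves the first bound in \eqref{eq:goal}.

\paragraph{4. The effect of clipping.} Let $z_i(y)=\E'Z_i(y)$. By \eqref{eq:lip}, $|z_i(y)|\le3H\sqrt\Lambda\le1/8$. The difference $Z_i(y)-z_i(y)$ is an average of $n$ independent centered variables. They are bounded by $2\Lambda$, and their variance is at most $2\Lambda$ by \eqref{eq:var}. Bernstein's inequality shows that $|Z_i(y)|>1/4$ has probability at most $2e^{-n/(300\Lambda)}=2n^{-b/300}$. Since $|Z_i|\le2\Lambda\le2n$, for $b$ large enough we have
\begin{equation}\label{eq:clip}
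\sup_y\E'\big|Z_i(y)-[Z_i(y)]\big|\lesssim n^{-1-1/k}.
\end{equation}

\paragraph{5. The sampling risk.} On $E_0$, the measure $\E'\hat\mu$ equals $\pi$. For $i=1,2$, let $\mu_i$ be a nearest point to $\pi$ in $N_{D_i}(\nu)$, and put $d_i=\rho_H(\pi,\mu_i)$. The list contains $\nu$, so $d_i\le H$ and $\rho_H(\mu_i,\nu)\le2H$. Lemma \ref{lem:lewis}, applied to $v=\mu_i-\nu$, shows that on $E_i$,
\[
(1+z_i)\nu-\pi=\langle(\pi-\mu_i)\varphi_i,\varphi_i\rangle\,\nu+(\mu_i-\pi).
\]
By Cauchy--Schwarz and \eqref{eq:lip}, the first term has norm at most $3d_i\sqrt{\nu(E_i)}$ on $E_i$. By \eqref{eq:h1} and \eqref{eq:h2} with $f$ the indicator of $E_i$, the second has norm at most $d_i(2\sqrt{\nu(E_i)}+3H)$ there. Since $\nu(E_1)\le D/\Lambda$ and $H\le\Lambda^{-1/2}$, these bounds and \eqref{eq:clip} give
\begin{equation}\label{eq:bias}
\|\E'\hat\mu-\pi\|_1\lesssim d_2+d_1\sqrt{D/\Lambda}+n^{-1-1/k}.
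\end{equation}

The mass correction is affine in $\hat\mu$, so $\|\E'\tilde\pi-\pi\|_1\le2\|\E'\hat\mu-\pi\|_1$. We always have $\|\tilde\pi\|_1\le4$, so $\|\E'\hpi-\E'\tilde\pi\|_1\le5e^{-n/32}$. Thus \eqref{eq:bias} also holds for $\hpi$. Finally, Theorem \ref{thm:list}(b) and the upper limit on $D$ give
\[
\E d_2\lesssim n^{-1/2}D^{-1/k},\qquad \E d_1\lesssim n^{-1/2}D^{-1/k}(\log n)^{1/k},\qquad \sqrt{D/\Lambda}\lesssim(\log n)^{-1/k}.
\]
By convexity, $2S\le\E\|\E'\hpi-\pi\|_1$. Averaging \eqref{eq:bias} over $(\pi,\nu)$ therefore proves the second bound in \eqref{eq:goal}. \qed

\end{document}
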